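# POLYNOMIAL MULTIPLIERS AND INFINITE-HORIZON PONTRYAGIN PRINCIPLES UNDER STATE AND MIXED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete-time infinite-horizon control problems with $n$ state variables, differentiable data, and finitely many state, control or mixed constraints at each date. If every finite-horizon truncation has Kuhn–Tucker multipliers, we prove that the weak Pontryagin principle holds in normal form, with multipliers that are polynomials of degree at most $n$ in an infinitely large parameter. It then also holds with nontrivial real multipliers. No invertibility, positivity or surjectivity is assumed, and no bound on the finite-horizon multipliers. For concave problems whose nonaffine constraints satisfy a Slater condition, we add a transversality condition and characterize weakly overtaking optimality. For polyhedral technologies with $n$ goods, we show that every efficient program has Malinvaud prices, without nontightness. The degree $n$ is optimal. Nontrivial real multipliers can fail to exist if the state dimension tends to infinity, however slowly, or if the constraints use any prescribed nonpolyhedral closed convex cone.

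*Mathematics Subject Classification.* 49K21, 90C46, 93C55, 91B62.

*Key words and phrases.* Discrete time, infinite horizon, Pontryagin principle, state constraints, Malinvaud prices.

## 1. Introduction

This paper concerns the existence of multipliers for the maximization of $\sum_{t\ge0} f_t^0(x_t,u_t)$, in the sense of the sum or of an overtaking criterion. The state $x_t\in R^n$ obeys $x_{t+1}=f_t(x_t,u_t)$ or $x_{t+1}\le f_t(x_t,u_t)$, and at each date there are finitely many constraints $g_t(x_t,u_t)\ge0$. The pre-Hamiltonian is
$$H_t(x,u,\lambda^0,p_{t+1}):=\lambda^0f_t^0(x,u)+\langle p_{t+1},f_t(x,u)\rangle .$$
As in Blot's paper [3], which is our starting point, a principle is *strong* if the optimal control maximizes $H_t$, and *weak* if it only satisfies a first-order condition.

The standard method is due to Halkin [8] in continuous time and to Blot and Chebbi [4] in discrete time. One truncates the problem at a horizon $h$, takes multipliers, and lets $h\to\infty$. The limit may be zero. This is usually prevented by an assumption that bounds $p_{t+1}$ in terms of $(\lambda^0,p_t)$: invertibility of $D_xf_t$ in [4], positivity or partial surjectivity in [3], and variants of these in [2, 5, 6]. Another approach [1] constructs the adjoint variable explicitly, under assumptions on the asymptotic behaviour of perturbed trajectories. When state constraints are active, a bound of this kind can be false even if $D_xf_t$ is the identity.

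Capital theory met the same obstacle earlier. Malinvaud's theorem on prices for efficient programs [12] required a nontightness assumption, added in [13], and McFadden [14] gave a tight convex economy without such prices. Weitzman's support prices [20] rest on an interiority assumption. For shadow prices in infinite linear programs, see [19].

We show that, for differentiable data and finitely many constraints per date, no bound is needed. Suppose that every truncation has Kuhn–Tucker multipliers. Then the infinite-horizon conditions have a solution of the form
$$\lambda^0=1,\qquad p_t=p_t^{(0)}+\omega\,p_t^{(1)}+\dots+\omega^np_t^{(n)},$$
where $\omega$ is an infinitely large parameter. For each $h$, all sufficiently large real values of $\omega$ give Kuhn–Tucker multipliers of horizon $h$. The leading coefficients give a nontrivial real multiplier for the infinite horizon. This real multiplier may have $\lambda^0=0$, and we do not claim that $(\lambda^0,p_1)\neq0$.

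The method is as follows. We first take a limit of the finite-horizon multipliers in an ultrapower of $R$. This limit may contain infinitely many orders of magnitude with no largest one, as happens for $p_t^h=h^t$, and then no normalization produces a nonzero real limit. However, at most $n+1$ orders pass through any given date. Ramsey's theorem sorts them into at most $n+1$ groups, and we replace each group by a single real sequence without changing any relevant sign.

The use of an infinitely large parameter for infinitely many inequalities in *finitely* many unknowns goes back to Jeroslow and Kortanek [10]. Here there are infinitely many unknowns, and the point is that the state dimension alone bounds the degree.

Section 2 gives the settings, and Section 3 proves the theorem on linear inequalities on which the rest depends. Section 4 contains the weak principles, including an exact criterion for the existence of nontrivial multipliers. Section 5 contains strong principles with transversality conditions. Section 6 treats Malinvaud prices, and Section 7 shows the limits of the results.

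## 2. The settings

$N$ is the set of nonnegative integers, $N_*:=N\setminus\{0\}$, and vectors are ordered componentwise. For $t\in N$, let $\Omega_t\subset R^n\times R^{m_t}$ be open, and let $f_t^0$, $f_t$, $g_t$ map $\Omega_t$ into $R$, $R^n$, $R^{k_t}$ respectively. The integers $m_t$ and $k_t$ need not be bounded. A *process from date $s$* is a sequence $\xi=(x_t,u_t)_{t\ge s}$ with $(x_t,u_t)\in\Omega_t$ such that:

**(1):** $x_{t+1}=f_t(x_t,u_t)$ for all $t\ge s$ (equation case), or $x_{t+1}\le f_t(x_t,u_t)$ for all $t\geq s$ (inequation case).

**(2):** $g_t(x_t,u_t)\ge0$ for all $t\ge s$.

Condition (2) includes pure state constraints and equality constraints. A process is *admissible* if $s=0$ and $x_0=\eta$, where $\eta$ is given. An admissible process $\hat\xi=(\hat x_t,\hat u_t)_t$ being fixed, we set $\delta_t(\xi):=f_t^0(x_t,u_t)-f_t^0(\hat x_t,\hat u_t)$. We use the three optimality criteria of [3].

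- **(I):** The series $J(\hat\xi):=\sum_tf_t^0(\hat x_t,\hat u_t)$ converges, and $J(\hat\xi)\ge J(\xi)$ for every admissible $\xi$ whose series converges.
- **(II):** $\limsup_h\sum_{t\le h}\delta_t(\xi)\le0$ for every admissible $\xi$.
- **(III):** $\liminf_h\sum_{t\le h}\delta_t(\xi)\le0$ for every admissible $\xi$ (weakly overtaking optimality).

Under each criterion, the restriction of an optimal $\hat\xi$ solves, for every $h\in N_*$, the problem

$(\mathcal F_h)$: maximize $\sum_{t<h}f_t^0(x_t,u_t)$ under the constraints of the dates $t<h$, with $x_0=\eta$ and $x_h=\hat x_h$.

Indeed, any competitor can be continued by $\hat\xi$ from date $h$ on [4].

An *ordered space* is a real vector space $W$ with a total order compatible with addition and with multiplication by positive reals. Our main example is $\mathcal R_e$, the space of real polynomials in $\omega$ of degree at most $e$, in which a polynomial has the sign of its leading coefficient. Thus $\mathcal R_0=R$, and $P\ge0$ means that $P(\omega)\ge0$ for all large real $\omega$. Homogeneous linear relations with real coefficients make sense for unknowns in any ordered space.

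**(3):** For all $t$, the maps $f_t^0$, $f_t$, $g_t$ are differentiable at $(\hat x_t,\hat u_t)$.

Under (3), with all functions and differentials evaluated at $(\hat x_t,\hat u_t)$, let $(M_t)$ be the following finite system of homogeneous linear relations in $(\lambda^0,p_t,\mu_t,p_{t+1})$.

- **(i):** $\lambda^0\ge0$.
- **(ii):** $\mu_t\ge0$ and $\langle\mu_t,g_t\rangle=0$.
- **(iii):** In the inequation case, $p_{t+1}\ge0$ and $\langle p_{t+1},f_t-\hat x_{t+1}\rangle=0$.
- **(iv):** $p_t=\lambda^0D_xf_t^0+p_{t+1}D_xf_t+\mu_tD_xg_t$.
- **(v):** $0=\lambda^0D_uf_t^0+p_{t+1}D_uf_t+\mu_tD_ug_t$.

A *multiplier* is a solution of $(M_t)$ for all $t\in N$. It is *normal* if $\lambda^0=1$, and *nontrivial* if $(\lambda^0,p_1,p_2,\dots)\ne0$. A *multiplier of horizon $h$* is a solution of $(M_t)$ for all $t<h$. The normal real multipliers of horizon $h$ are the Kuhn–Tucker multipliers of $(\mathcal F_h)$.

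## 3. Staircase systems of linear inequalities

Let $d\ge1$. For each $t\in N$, consider an unknown vector $\pi_t$ with $d$ components and an unknown vector $\nu_t$ with any finite number of components. Let $\Sigma_t$ be a finite system of relations $\ell\ge0$ or $\ell>0$, where each $\ell$ is a real linear form in $(\pi_t,\nu_t,\pi_{t+1})$.

A *tail* is a sequence $(y_t)_{t\ge s}$ in $R^d$ such that, for each $t\ge s$, the form $\langle\pi_t,y_t\rangle-\langle\pi_{t+1},y_{t+1}\rangle$ is a nonnegative combination of the forms of $\Sigma_t$. Tails will carry the transversality conditions. Given any set $\mathcal T$ of tails, possibly empty or uncountable, consider the system

**(4):** $\Sigma_t$ for all $t\in N$, and $\langle\pi_t,y_t\rangle\ge0$ for all $(y_t)_{t\ge s}\in\mathcal T$ and all $t\ge s$.

**Theorem 3.1.** *If every finite subsystem of (4) has a real solution, then (4) has a solution with components in $\mathcal R_{d-1}$.*

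**Remark 3.2.** Along a tail, the relations $\Sigma_t$ make $\langle\pi_t,y_t\rangle$ nonincreasing. To check the hypothesis, it is therefore enough to solve $\Sigma_0,\dots,\Sigma_{h-1}$ together with $\langle\pi_h,y_h\rangle\ge0$, for each $h$ and each finite family of tails of $\mathcal T$ starting no later than $h$.

Two linear maps with values in ordered spaces *agree* on a set $F$ if they have the same sign ($-$, $0$ or $+$) at each point of $F$. The next lemma is Fourier–Motzkin elimination.

**Lemma 3.3.** *Let $E'\subset E$ be finite-dimensional spaces, $F\subset E$ a finite set, and $\varphi$ a linear map from $E$ into an ordered space. There is a finite set $F'\subset E'$ with the following property. Every linear map $\psi$ from $E'$ into a nonzero ordered space $W'$ which agrees with $\varphi$ on $F'$ has a linear extension $E\to W'$ which agrees with $\varphi$ on $F$.*

*Proof.* By induction we may assume $E=E'\oplus Re$. After multiplication by nonzero reals, the elements of $F\setminus E'$ have the form $e-z_i$ with $z_i\in E'$. Let $F'$ consist of $F\cap E'$ and the differences $z_i-z_j$. The $\psi(z_i)$ are then ordered like the $\varphi(z_i)$. The order of $W'$ is dense and has no endpoints. So we can give $\psi(e)$ the same position among the $\psi(z_i)$ as $\varphi(e)$ has among the $\varphi(z_i)$. □

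Taking $E'=\{0\}$, we see that some real linear form agrees with $\varphi$ on any prescribed finite set.

**Proposition 3.4.** *Let $V=\bigoplus_{t\in N}(E_t\oplus Y_t)$, with finite-dimensional summands and $\dim E_t\le d$ for infinitely many $t$. Let $F_t$ be a finite subset of $V_t:=E_t\oplus Y_t\oplus E_{t+1}$, and let $\varphi$ be a linear map from $V$ into an ordered space $W$. Let $C_t$ be the convex cone generated by $\{z\in F_t:\varphi(z)\ge0\}$. Then there is a linear map $\psi:V\to\mathcal R_{d-1}$ such that:*

- **(a):** *$\psi$ agrees with $\varphi$ on every $F_t$.*
- **(b):** *If $y_t\in E_t$, $\varphi(y_t)\ge0$ and $y_t-y_{t+1}\in C_t$ for all $t\ge s$, then $\psi(y_t)\ge0$ for all $t\ge s$.*

*Proof.* **First step: extraction of dates.** Let $0<t_0<t_1<\cdots$. We claim that it is enough to prove the proposition for the spaces $(E_{t_k})_k$, with no spaces $Y$ and with arbitrary finite sets.

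Apply Lemma 3.3 to the inclusion
$$E_{t_k}\oplus E_{t_{k+1}}\subset V_{t_k}+\dots+V_{t_{k+1}-1}$$
and to the set $F_{t_k}\cup\dots\cup F_{t_{k+1}-1}$. Enlarge the resulting finite set by generators of the polyhedral cone $(C_{t_k}+\dots+C_{t_{k+1}-1})\cap(E_{t_k}\oplus E_{t_{k+1}})$. For $k=0$, add the set obtained from the lemma for $E_{t_0}\subset V_0+\dots+V_{t_0-1}$ and $F_0\cup\dots\cup F_{t_0-1}$.

A map $\psi$ satisfying (a) and (b) for these sets extends separately over each interval of dates, and the extension satisfies (a). In the situation of (b), we get $\psi(y_{t_k})\ge0$ whenever $t_k\ge s$. By (a), the sequence $\psi(y_t)$ is nonincreasing, so (b) follows. This proves the claim.

We may thus take $Y_t=\{0\}$ and pass to subsequences freely. We index the retained dates by $k\in N$. We may also replace $E_k$ by $E_k/(E_k\cap\ker\varphi)$, so that $\varphi$ is injective on each $E_k$. After an extraction, all the $E_k$ have the same dimension, at most $d$. If it is $0$, take $\psi=0$. Otherwise we may call it $d$.

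**Second step: sorting the orders of magnitude.** In $W$, write $v\ll w$ if $c|v|<|w|$ for all real $c$, and $v\preceq w$ if $|v|\le c|w|$ for some real $c$. Thus $v\preceq w$ is the negation of $w\ll v$. A finite-dimensional ordered space is lexicographic [9]. Hence $E_k$ has a basis $e_{k,1},\dots,e_{k,d}$ whose images $w_{k,i}:=\varphi(e_{k,i})$ are positive and satisfy $w_{k,1}\ll\dots\ll w_{k,d}$.

By Ramsey's theorem for pairs, we may assume that, for $k<l$, the truth of $w_{k,i}\ll w_{l,j}$ and that of $w_{l,j}\ll w_{k,i}$ depend only on $(i,j)$. Call $i<d$ a *break* if $w_{k,i}\ll w_{l,i+1}$ for all $k$ and $l$. If $i<d$ is not a break, then
$$w_{k,i+1}\preceq w_{l,i}\ \text{ for all }k<l,\qquad\text{or}\qquad w_{l,i+1}\preceq w_{k,i}\ \text{ for all }k<l .$$
In the first case both sequences $(w_{k,i})_k$ and $(w_{k,i+1})_k$ increase for $\ll$. In the second case both decrease. So two consecutive indices which are not breaks fall in the same case.

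The breaks cut $\{1,\dots,d\}$ into successive intervals $[a_j,b_j]$, $j=1,\dots,r$, with $r\le d$. On an interval $[a,b]$ with $a<b$ which falls in the first case,
$$w_{k,b}\preceq w_{k+1,b-1}\preceq\dots\preceq w_{k+b-a,a}\ll w_{k+d,a}.$$
In the second case we get $w_{k+d,b}\ll w_{k,a}$ in the same way. We now keep one date out of every $d$. Each interval $[a,b]$ is then of one of three kinds:

- **(S):** $a=b$.
- **(U):** $w_{k,b}\ll w_{k+1,a}$ for all $k$.
- **(D):** $w_{k+1,b}\ll w_{k,a}$ for all $k$.

Set $W^0:=\{0\}$, $W^r:=W$, and $W^j:=\{w: w\preceq w_{k,b_j}\text{ for some }k\}$ for $0<j<r$. These subspaces increase with $j$ and are order-convex. So $W^j/W^{j-1}$ is an ordered space, in which a nonzero class has the sign of any of its elements.

Let $V^j:=\varphi^{-1}(W^j)$, and let $\varphi^j:V^j\to W^j/W^{j-1}$ be the map induced by $\varphi$. Since $b_j$ is a break for $0<j<r$,
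$$E_k^j:=E_k\cap V^j=\operatorname{span}\{e_{k,i}:i\le b_j\},\qquad E_k^0=\{0\}.$$

**Third step: one real form for each interval.** Fix $j\in\{1,\dots,r\}$. We construct a real linear form $\psi^j$ on $V$ with the following two properties, for all $k$.

**(5):** $\psi^j$ agrees with $\varphi^j$ on $F_k\cap V^j$, and vanishes on $E_k^{j-1}$.

**(6):** If $x\in E_k^j$, $y\in E_{k+1}^j$, $x-y\in C_k$, $\varphi^j(x)>0$ and $\varphi^j(y)\ge0$, then $\psi^j(x)>0$.

Set $Z_k:=V^j\cap(E_k\oplus E_{k+1})$. Apply Lemma 3.3 to $\varphi^j$, the inclusion $E_k^j\oplus E_{k+1}^j\subset Z_k$, and the set $F_k\cap V^j$. This gives a finite set $G_k\subset E_k^j\oplus E_{k+1}^j$. Enlarge $G_k$ by the vectors $e_{k,i}$ and $e_{k+1,i}$ with $i\le b_j$, and by generators of the cone $C_k\cap(E_k^j\oplus E_{k+1}^j)$.

Choose a real form $\rho_k$ on $E_k^j$ which agrees with $\varphi^j$ on the $E_k$-components of all elements of $G_{k-1}\cup G_k$, where $G_{-1}:=\emptyset$. In particular $\rho_k$ vanishes on $E_k^{j-1}$. Starting from $c_0=1$, we choose reals $c_k>0$ so that $c_k\rho_k\oplus c_{k+1}\rho_{k+1}$ agrees with $\varphi^j$ on $G_k$.

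*Kind (U).* For $x\in E_k^j$ and $y\in E_{k+1}^j$, the sign of $\varphi^j(x+y)$ is that of $\varphi^j(y)$ if this is nonzero, and that of $\varphi^j(x)$ otherwise. Since $G_k$ is finite, every sufficiently large $c_{k+1}$ works.

*Kind (D).* The same sign rule holds with $x$ and $y$ exchanged. Every sufficiently small $c_{k+1}>0$ works.

*Kind (S).* Here $E_k^j/E_k^{j-1}$ is a line, so $c_k\rho_k$ agrees with $\varphi^j$ on all of $E_k^j$. By Lemma 3.3 it extends to a real form on $E_k^j\oplus E_{k+1}^j$ which agrees with $\varphi^j$ on $G_k$. The extension vanishes on $E_{k+1}^{j-1}$ and is positive at $e_{k+1,b_j}$. Its restriction to $E_{k+1}^j$ is therefore $c_{k+1}\rho_{k+1}$ for some $c_{k+1}>0$.

By the choice of $G_k$, the form $c_k\rho_k\oplus c_{k+1}\rho_{k+1}$ extends to a real form $\zeta_k$ on $Z_k$ which agrees with $\varphi^j$ on $F_k\cap V^j$. Define $\psi^j$ on $E_0$ as any extension of $c_0\rho_0$. Suppose that $\psi^j$ is defined on $E_k$ and extends $c_k\rho_k$. It coincides with $\zeta_k$ on $E_k\cap Z_k=E_k^j$, so the two forms have a common extension to $E_k\oplus E_{k+1}$. This defines $\psi^j$ on $E_{k+1}$, where it extends $c_{k+1}\rho_{k+1}$. By induction we obtain $\psi^j$ on $V$, and (5) holds.

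Property (6) is immediate for kind (S). For the other kinds, write $x-y=\sum_i\alpha_iz_i$ with $\alpha_i>0$, $z_i\in G_k$ and $\varphi^j(z_i)\ge0$.

For kind (U), the relations $\varphi^j(y)\geq0$ and $\varphi^j(x-y)\geq0$ force $\varphi^j(y)=0$, by the sign rule. Hence $\psi^j(y)=0$ and some $\varphi^j(z_i)$ is positive. So $\psi^j(x)=\sum_i\alpha_i\psi^j(z_i)>0$.

For kind (D), the sign rule shows that the $E_k$-component $x_i$ of $z_i$ satisfies $\varphi^j(x_i)\ge0$. Since $x=\sum_i\alpha_ix_i$, one of these values is positive. So $\psi^j(x)=c_k\sum_i\alpha_i\rho_k(x_i)>0$.

**Fourth step: conclusion.** Set $\psi:=\sum_{j=1}^r\omega^{j-1}\psi^j$, and let $z\in F_k$. If $\varphi(z)=0$, then (5) gives $\psi(z)=0$. Otherwise let $j$ be the least index with $z\in V^j$. By (5), $\psi^i(z)=0$ for $i>j$, and $\psi^j(z)$ has the sign of $\varphi(z)$. This proves (a).

In the situation of (b), we have $0\le\varphi(y_{k+1})\le\varphi(y_k)$. If $y_k\ne0$, let $j$ be the least index with $y_k\in E_k^j$. Then $\varphi^j(y_k)>0$, and $y_{k+1}\in E_{k+1}^j$ by order-convexity. We get $\psi^i(y_k)=0$ for $i>j$ from (5), and $\psi^j(y_k)>0$ from (6). This proves (b). □

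*Proof of Theorem 3.1.* For each finite subsystem of (4), choose real values of all the unknowns which solve it. On the set of finite subsystems, take an ultrafilter containing, for each relation of (4), the set of subsystems in which that relation occurs. The classes of the chosen values solve (4) in the corresponding ultrapower $W$ of $R$, which is an ordered space.

Let $E_t\cong R^d$ and $Y_t$ be the spaces of real linear forms in $\pi_t$ and in $\nu_t$. Let $F_t$ be the set of forms of $\Sigma_t$, and let $\varphi$ be evaluation at the solution in $W$. The values of the map $\psi$ of Proposition 3.4 at the coordinate forms solve (4). □

## 4. Weak principles

We apply Theorem 3.1 with $d=n+1$, $\pi_t=(\lambda_t^0,p_t)$ and $\nu_t=\mu_t$. The system $\Sigma_t$ consists of $(M_t)$ and the equation $\lambda_{t+1}^0=\lambda_t^0$.

**Lemma 4.1.** *Assume (3), and consider a multiplier with components in $\mathcal R_n$.*

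- **(a):** *If $\lambda^0>0$, replacing each component by its quotient in the Euclidean division by $\lambda^0$ gives a normal multiplier. This operation preserves all nonstrict homogeneous linear inequalities.*
- **(b):** *Suppose that the multiplier is nontrivial, and let $e$ be the largest degree occurring in $\lambda^0,p_1,p_2,\dots$. Then $p_0$ and the $\mu_t$ can be modified so as to have degree at most $e$. The coefficients of $\omega^e$ then form a nontrivial real multiplier.*

*Proof.* (a) The quotient map is linear, sends $\lambda^0$ to $1$, and preserves nonnegativity.

(b) Keep $\lambda^0,p_1,p_2,\dots$ fixed. The system $(M_t)$ in the remaining unknowns, namely $\mu_t$ and also $p_0$ if $t=0$, is solvable in $\mathcal R_n$. By Lemma 3.3 with $W'=\mathcal R_e$, it is solvable in $\mathcal R_e$. On $\mathcal R_e$, taking the coefficient of $\omega^e$ is linear and preserves nonnegativity. □

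**Theorem 4.2.** *Let $\hat\xi$ be an admissible process satisfying (3). The following assertions are equivalent.*

- **(a):** *For every $h$ there is a normal real multiplier of horizon $h$.*
- **(b):** *There is a normal multiplier with components in $\mathcal R_n$.*

*When they hold, there is a nontrivial real multiplier. It can be chosen so that $(-\lambda^0,-p_1,-p_2,\dots)$ is not part of any multiplier.*

The last property excludes the multipliers which arise merely from redundant equality constraints.

*Proof of Theorem 4.2.* Under (a), add $\lambda_0^0>0$ to $\Sigma_0$. Theorem 3.1 with $\mathcal T=\emptyset$ and Lemma 4.1(a) give (b). Conversely, a horizon $h$ involves finitely many relations, and they remain true when $\omega$ is replaced by a large real number.

Now choose a multiplier as in (b) for which the degree $e$ of Lemma 4.1(b) is minimal, and take the real multiplier provided by that lemma. If $e=0$, it is normal, and the last property follows from (i). Let $e\ge1$, and suppose that a real multiplier $m$ has the opposite components $\lambda^0,p_1,p_2,\dots$. Adding $\omega^em$ to the polynomial multiplier gives a normal multiplier with a smaller $e$, a contradiction. □

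**Theorem 4.3.** *Let $\hat\xi$ be an admissible process satisfying (3). A nontrivial real multiplier exists if and only if the following condition holds.*

**(7):** *There is $s\in N_*$ such that, for every $h\ge s$, some real multiplier of horizon $h$ satisfies $(\lambda^0,p_s)\ne0$.*

In [3, 4, 6], the structural assumptions serve two purposes. They give $(\lambda^0,p_1)\neq0$ at each finite horizon, and they give the bounds needed to pass to the limit. Theorem 4.3 shows that, in the present setting, the second task requires no assumption. Unlike [3], we do not allow arbitrary control sets; Proposition 7.2 explains the restriction to finitely many constraints.

*Proof of Theorem 4.3.* Necessity follows by restriction. Under (7), one of the inequalities $\lambda^0>0$, $p_s^i>0$, $-p_s^i>0$ holds for multipliers of arbitrarily large horizon. Add it to $\Sigma_s$, and apply Theorem 3.1 and Lemma 4.1(b). □

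**Theorem 4.4.** *Let $\hat\xi$ be optimal for (I), (II) or (III), and assume (3). Suppose that the $f_t$ and $g_t$ are affine or, more generally, that infinitely many problems $(\mathcal F_h)$ satisfy Guignard's constraint qualification at $\hat\xi$. Then there are a normal multiplier with components in $\mathcal R_n$ and a nontrivial real multiplier.*

Guignard's qualification [7] says that the tangent cone to the feasible set and the linearized cone have the same polar. For $C^1$ data it follows from the Mangasarian–Fromovitz condition, and also from the constant rank condition.

*Proof of Theorem 4.4.* The qualification and Farkas' lemma give Kuhn–Tucker multipliers for infinitely many horizons, hence for all horizons by restriction. Theorem 4.2 applies. □

We next treat a class of nonsmooth, nonconvex systems for which no qualification is needed. It includes continuous piecewise affine equations and inequations under polyhedral constraints. We replace (1) and (2) by:

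**(8):** $(x_t,u_t,x_{t+1})\in\Gamma_t$ for all $t$, where $\Gamma_t$ is a finite union of closed convex polyhedra.

Let $\mathcal N_t$ be the limiting normal cone [18] to $\Gamma_t$ at $(\hat x_t,\hat u_t,\hat x_{t+1})$.

**Theorem 4.5.** *Let $\hat\xi$ be optimal for (I), (II) or (III) under (8), and let each $f_t^0$ be differentiable at $(\hat x_t,\hat u_t)$. Then there are real $\lambda^0\ge0$ and $(p_t)_t$, with $(\lambda^0,p_1,p_2,\dots)\ne0$, such that*
$$(\lambda^0D_xf_t^0-p_t,\ \lambda^0D_uf_t^0,\ p_{t+1})\in\mathcal N_t\quad\text{for all }t\in N.$$

*Proof.* The finite-horizon step is a known consequence of polyhedrality (compare [16]), and we recall the argument. Near the optimal point, $\Gamma_t$ coincides with a translate of its tangent cone $T_t$, which is a finite union of polyhedral cones. Fix $h$ and let $T:=\prod_{t<h}T_t$. For $v=(a_t,w_t,b_t)_{t<h}$, set
$$Av:=(a_0,\,a_1-b_0,\dots,a_{h-1}-b_{h-2},\,-b_{h-1}),\qquad c(v):=\sum_{t<h}Df_t^0\cdot(a_t,w_t).$$
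Optimality in $(\mathcal F_h)$ gives $c\le0$ on $T\cap\ker A$. Farkas' lemma, applied to each polyhedral piece of $T$, gives $\kappa>0$ with $c(v)\le\kappa\|Av\|$ on $T$. So the finite convex function $\kappa\|Av\|-c(v)$ attains its minimum over $T$ at $0$. By the first-order rule and the product rule for normal cones [18, Theorem 8.15 and Proposition 6.41], there is $p=(p_0,\dots,p_h)$ with $c-A^*p\in\prod_{t<h}\mathcal N_t$. These are the required inclusions for $t<h$, with $\lambda^0=1$.

The regular normal cones to $\Gamma_t$ are polyhedral and finite in number. Hence $\mathcal N_t$ is a finite union of polyhedral cones. By König's lemma, we can select one of these cones for each $t$ so that the inclusions into the selected cones are solvable, with $\lambda^0=1$, up to every horizon. These inclusions are finite systems of linear inequalities. We conclude by Theorem 3.1 and the argument of Lemma 4.1(b). □

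## 5. Strong principles with a transversality condition

For a process $\xi$ from date $s$, set
$$\Delta_s(\xi):=\liminf_{h\to\infty}\sum_{t=s}^h\delta_t(\xi)\in[-\infty,\infty].$$
This section uses the following conditions.

**(9):** Each $\Omega_t$ is convex, and $f_t^0$ and the components of $f_t$ and $g_t$ are concave. In the equation case, $f_t$ is affine.

**(10):** Each scalar inequality in (1) or (2) which is not affine is satisfied strictly by some admissible process $\xi$ with $\Delta_0(\xi)>-\infty$.

The process in (10) may depend on the inequality and on its date. When the constraints are affine, (10) is void.

**Theorem 5.1.** *Assume (3), (9) and (10). The admissible process $\hat\xi$ is optimal for (III) if and only if there is a normal multiplier with components in $\mathcal R_n$ such that:*

**(11):** *$\langle p_s,x_s-\hat x_s\rangle\ge r$ for every $s\in N$, every process $\xi$ from date $s$, and every real $r<\Delta_s(\xi)$.*

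*Such a multiplier satisfies $H_t(\hat x_t,\hat u_t,1,p_{t+1})\ge H_t(\hat x_t,u,1,p_{t+1})$ whenever $(\hat x_t,u)\in\Omega_t$ and $g_t(\hat x_t,u)\ge0$.*

Condition (11) says that $p_s$ supports the value function at $\hat x_s$, as in [20]. Here no interiority is imposed on the initial state, on the optimal states or on the affine constraints.

*Proof of Theorem 5.1.* Take a real solution of $(M_t)$. The function $H_t+\langle\mu_t,g_t\rangle$ is concave in $(x,u)$, and its differential at $(\hat x_t,\hat u_t)$ is $(p_t,0)$. By (ii) and (iii), every $(x_t,u_t,x_{t+1})$ which meets the constraints of date $t$ therefore satisfies

**(12):** $\langle p_t,x_t-\hat x_t\rangle-\langle p_{t+1},x_{t+1}-\hat x_{t+1}\rangle-\lambda^0\big(f_t^0(x_t,u_t)-f_t^0(\hat x_t,\hat u_t)\big)\ge0.$

By Farkas' lemma, the left side is a nonnegative combination of the forms of $(M_t)$, each equation being counted as two inequalities. So (12) holds in every ordered space. Taking $x_t=\hat x_t$ and $x_{t+1}=f_t(\hat x_t,u)$ gives the maximum condition.

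If (11) holds, its case $s=0$ gives $\Delta_0(\xi)\le0$ for every admissible $\xi$, which is (III).

Conversely, assume (III). Use the systems $\Sigma_t$ of Section 4, with $\lambda^0_0>0$ added. For a process $\xi$ from date $s$ and a real $r<\Delta_s(\xi)$, set
$$r_t:=r-\sum_{i=s}^{t-1}\delta_i(\xi),\qquad y_t:=(-r_t,\ x_t-\hat x_t)\qquad(t\ge s).$$
Then $r_t<\Delta_t(\xi)$, and $(y_t)_{t\geq s}$ is a tail by (12). Let $\mathcal T$ be the set of all these tails.

Following Remark 3.2, fix $h$ and finitely many pairs $(\xi^i,r^i)$ starting no later than $h$. For each nonaffine inequality of a date $t<h$, add to this list a process given by (10), with any $r<\Delta_0$. Consider the concave program of maximizing
$$\sum_{t<h}f_t^0(x_t,u_t)+\sum_i\theta_ir_h^i$$
under the constraints of the dates $t<h$ and
$$x_0=\eta,\qquad x_h=\hat x_h+\sum_i\theta_i(x_h^i-\hat x_h),\qquad\theta_i\ge0,\qquad\sum_i\theta_i\le1 .$$
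A feasible point can be continued from date $h$ by the process $\hat\xi+\sum_i\theta_i(\xi^i-\hat\xi)$. By concavity, this continuation has $\Delta_h\ge\sum_i\theta_ir_h^i$. Hence, by (III), the restriction of $\hat\xi$ with $\theta=0$ solves the program.

Each process taken from (10) gives a feasible point, and the average of these points satisfies every nonaffine inequality strictly. A concave program on an open domain with finite optimal value and such a point has Kuhn–Tucker multipliers [17, Theorem 28.2]. If all the constraints are affine, feasibility suffices. We obtain a normal real multiplier of horizon $h$, and the condition relative to $\theta_i$ reads $\langle p_h,x_h^i-\hat x_h\rangle\ge r_h^i$.

The hypothesis of Theorem 3.1 is thus fulfilled. That theorem and Lemma 4.1(a) give a normal multiplier satisfying (11). □

**Theorem 5.2.** *In the inequation case, assume (3), (9) and (10). Suppose that $x_t\ge0$ and $f_t^0(x_t,u_t)\ge0$ along all processes, that for each $s\geq1$ some process starts from $x_s=0$, and that $J(\hat\xi)<\infty$. Then $\hat\xi$ maximizes $J\in[0,\infty]$ over the admissible processes if and only if there is a normal multiplier with components in $\mathcal R_n$ for which the values $\langle p_t,\hat x_t\rangle$, $t\ge1$, are real numbers tending to $0$.*

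*Proof.* If $\hat\xi$ maximizes $J$, it is optimal for (III). Apply (11) to a process starting from $x_s=0$. For every $\varepsilon>0$ we get
$$0\le\langle p_s,\hat x_s\rangle\le\varepsilon+\sum_{t\ge s}f_t^0(\hat x_t,\hat u_t).$$
A polynomial lying between two reals is constant, and necessity follows. Conversely, for an admissible $\xi$, summing (12) gives
$$\sum_{t<h}\delta_t(\xi)\le\langle p_h,\hat x_h-x_h\rangle\le\langle p_h,\hat x_h\rangle\to0 .\qquad\square$$

## 6. Malinvaud prices without nontightness

There are $n\geq1$ goods. The technology of date $t$ is a closed convex polyhedron $T_t\subset R^n\times R^n$ of input–output pairs. A *program from date $s$* is a sequence $(a_t,b_t)_{t\ge s}$ with $(a_t,b_{t+1})\in T_t$ for all $t\geq s$. Its net consumptions are $c_t:=b_t-a_t$. A program $(\hat a_t,\hat b_t)_{t\ge0}$ is *efficient* if no program with $b_0=\hat b_0$ satisfies $c_t\ge\hat c_t$ for all $t$ and $c_t\ne\hat c_t$ for some $t$.

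**Theorem 6.1.** *For polyhedral technologies, a program $(\hat a_t,\hat b_t)_{t\geq0}$ is efficient if and only if there are price vectors $p_t$, all of whose components are strictly positive elements of $\mathcal R_{n-1}$, such that:*

- **(a):** *$\langle p_{t+1},b\rangle-\langle p_t,a\rangle\le\langle p_{t+1},\hat b_{t+1}\rangle-\langle p_t,\hat a_t\rangle$ for all $t$ and all $(a,b)\in T_t$.*
- **(b):** *$\langle p_s,b_s\rangle\ge\langle p_s,\hat b_s\rangle$ for all $s$ and every program from date $s$ with $c_t\ge\hat c_t$ for all $t\ge s$.*

*In particular, every efficient program has real prices $p_t\ge0$, not all zero, satisfying (a) and (b).*

Condition (a) is profit maximization. Condition (b) says that the stock is a cheapest one able to sustain the future consumptions. The last assertion is thus Malinvaud's theorem [12, 13] for polyhedral technologies, without nontightness. The equivalence extends to the infinite horizon Koopmans' characterization of efficiency by strictly positive prices [11].

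*Proof of Theorem 6.1.* The cone $K_t$ generated by $T_t-(\hat a_t,\hat b_{t+1})$ is polyhedral. Take $\pi_t=p_t$. Let $\Sigma_t$ consist of the relations $p_t^i>0$, and of $\langle p_t,\alpha\rangle-\langle p_{t+1},\beta\rangle\ge0$ for $(\alpha,\beta)$ in a finite generating set of $K_t$. The latter relations are equivalent to (a). For any program, the vectors $y_t:=b_t-\hat b_t$ satisfy

**(13):** $\langle p_t,y_t\rangle-\langle p_{t+1},y_{t+1}\rangle=\langle p_t,c_t-\hat c_t\rangle+\big[\langle p_t,a_t-\hat a_t\rangle-\langle p_{t+1},b_{t+1}-\hat b_{t+1}\rangle\big].$

So each program considered in (b) defines a tail. Let $\mathcal T$ be the set of these tails.

Assume efficiency. Suppose that the finite system of Remark 3.2, for some $h$ and some tails $y^i$, has no real solution. Motzkin's transposition theorem then gives $\theta_i\ge0$ and, for $t<h$, pairs $(\alpha_t,\beta_{t+1})\in K_t$ and vectors $\gamma_t\ge0$, the $\gamma_t$ not all zero, such that, with $\beta_0:=0$,
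$$\beta_t-\alpha_t=\gamma_t\quad(t<h),\qquad\beta_h=\sum_i\theta_iy_h^i .$$
Add to $(\hat a_t,\hat b_{t+1})$ the vector $\varepsilon(\alpha_t,\beta_{t+1})$ for $t<h$, and the vector $\varepsilon\sum_i\theta_i(a_t^i-\hat a_t,\,b_{t+1}^i-\hat b_{t+1})$ for $t\ge h$. For small $\varepsilon>0$ this is a program starting from $\hat b_0$. Its consumption is $\hat c_t+\varepsilon\gamma_t$ for $t<h$, and at least $\hat c_t$ for $t\ge h$. This contradicts efficiency.

Theorem 3.1 with $d=n$ now gives the polynomial prices. The coefficients of the highest power of $\omega$ occurring in them give the real prices.

Conversely, suppose that strictly positive prices satisfying (a) and (b) exist, and that some program contradicts efficiency. Summing (13) along it gives, for large $h$,
$$0=\langle p_0,y_0\rangle\ge\sum_{t<h}\langle p_t,c_t-\hat c_t\rangle+\langle p_h,y_h\rangle>0,$$
which is impossible. □

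## 7. Sharpness of the results

In this section $\eta=0$, the system is governed by an equation, and $\hat\xi$ is the zero process.

The first two constructions have linear data. For each $h$ they have a normal real multiplier of horizon $h$, whose last adjoint vector $p_h^{[h]}$ is nonnegative. In both we add the constraints that every component of the state at date $t$ be at least $-\varepsilon_t$, where $\varepsilon_t>0$ and $\varepsilon_h\|p_h^{[h]}\|_1\to0$. These constraints are inactive at $\hat\xi$, so they do not change the multipliers. Summing (12) gives
$$\sum_{t<h}\delta_t(\xi)\le\varepsilon_h\|p_h^{[h]}\|_1$$
for every admissible $\xi$. Hence $\hat\xi$ is optimal for (I), (II) and (III).

**Example 7.1 (degree and dimension).** Let $(n_t)_t$ be a nondecreasing sequence of positive integers, and let $x_t,u_t\in R^{n_t}$. Take $f_t^0=tu_t^1$, the constraint $u_t\ge0$, and
$$x_{t+1}^j=x_t^j-u_t^j+tu_t^{j+1}\quad(j\le n_t),\qquad x_{t+1}^j=0\quad(n_t<j\le n_{t+1}),$$
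where $u_t^{n_t+1}:=0$. The adjoint equation says that $p_t^j$ has a value $q_j$ independent of $t$. With $q_0:=\lambda^0\geq0$, the remaining conditions are
$$q_j\ge t\,q_{j-1}\qquad(1\le j\le n_t).$$
For the horizon $h$ we can take $q_j=h^j$.

If $n_t=n$ for all $t$, a normal polynomial multiplier must have $\deg q_j\ge j$. So the degree $n$ cannot be lowered in Theorems 4.2, 4.4 and 5.1.

If $n_t\to\infty$, however slowly, every real multiplier is zero. In contrast, Proposition 3.4 only needs a bound at infinitely many dates. So Theorems 4.2–4.4 remain true for variable dimensions whenever $n:=\liminf n_t$ is finite.

We now allow a constraint requiring a linear function of $(x_t,u_t)$ to lie in a closed convex cone $K\subset R^k$. Its multiplier belongs to the dual cone $K^+$. If $K$ is polyhedral, this is a case of (2).

**Proposition 7.2.** *Let $K$ be any closed convex cone which is not polyhedral. There is a problem with $n=2$, linear dynamics and criterion, and at each date finitely many affine inequalities and one linear constraint with values in $K$, with the following property. An optimal process has normal real multipliers of every finite horizon, but its only real multiplier is zero.*

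*Proof.* By Mirkil's theorem [15], a closed convex cone is polyhedral if all its two-dimensional linear images are closed. So $K^+$ has a nonclosed linear image $Q\subset R^2$, and $Q$ misses one of its boundary rays apart from the origin.

Choose coordinates in which this ray is generated by $(0,1)$ and $(1,0)$ is interior to $Q$. Then $(1,c)\in Q$ for all $c\ge0$, while $(0,c)\notin Q$ for $c>0$. Write the linear map as $z\mapsto(\langle z,e\rangle,\langle z,e'\rangle)$.

The state is $(x,y)\in R^2$, and the controls are $v,\alpha,\sigma\in R$ and $w\in R^k$. Take $f_t^0=tv_t-\alpha_t$ and
$$x_1=x_0-v_0+\sigma_0,\qquad x_{t+1}=x_t-v_t\ \ (t\ge1),\qquad y_{t+1}=-\sigma_t\ \ (t\geq0),$$
$$v_t\ge0,\qquad-\sigma_t\le w_t^i\le\sigma_t,\qquad\alpha_te+y_te'+w_t\in K .$$
Let $z_t\in K^+$ be the multiplier of the last constraint. The adjoint vector has the form $p_t=(b,c_t)$, with $b$ constant. After eliminating the multipliers of the scalar inequalities, the conditions are $\lambda^0\geq0$ and
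$$b\ge t\lambda^0,\qquad(\langle z_t,e\rangle,\langle z_t,e'\rangle)=(\lambda^0,c_t),\qquad c_{t+1}\ge\|z_t\|_1,\qquad c_1\ge b+\|z_0\|_1 .$$

For the horizon $h$, take $\lambda^0=1$, $b=h$ and $c_0=0$. Then choose successively $z_t\in K^+$ with image $(1,c_t)$, and set $c_{t+1}=h+\|z_t\|_1$.

For the infinite horizon, the first condition gives $\lambda^0=0$ and $b\ge0$. For $t\ge1$ we then have $(0,c_t)\in Q$ and $c_t\ge0$, so $c_t=0$. It follows that all the $z_t$, $b$, $c_0$ and the eliminated multipliers vanish. □

**Example 7.3 (the finite-horizon hypothesis).** For nonlinear systems, optimality alone does not imply (7). Take $n=1$, $f_t^0=u_t$, $x_{t+1}=x_t^2+u_t^2$, and the constraint $x_t\le\exp(-3^t)$. If $u_s\ne0$, then $x_t\ge|u_s|^{2^{t-s}}$ for $t>s$, which violates the constraint for large $t$. The zero process is therefore the only admissible one, and it is optimal. Conditions (ii), (iv) and (v) give $\mu_t=0$, $p_t=0$ and $\lambda^0=0$.

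## References

[1] S. M. Aseev, M. I. Krastanov and V. M. Veliov, *Optimality conditions for discrete-time optimal control on infinite horizon*, Pure Appl. Funct. Anal. **2** (2017), 395–409.

[2] M. Bachir and J. Blot, *Discrete time Pontryagin principles in Banach spaces*, arXiv:1705.06443.

[3] J. Blot, *Infinite-horizon Pontryagin principles without invertibility*, J. Nonlinear Convex Anal. **10** (2009), 177–189.

[4] J. Blot and H. Chebbi, *Discrete time Pontryagin principles with infinite horizon*, J. Math. Anal. Appl. **246** (2000), 265–279.

[5] J. Blot and N. Hayek, *Infinite-Horizon Optimal Control in the Discrete-Time Framework*, Springer, New York, 2014.

[6] J. Blot and T. N. Ngo, *Lightenings of assumptions for Pontryagin principles in infinite horizon and discrete time*, arXiv:1601.08147.

[7] M. Guignard, *Generalized Kuhn–Tucker conditions for mathematical programming problems in a Banach space*, SIAM J. Control **7** (1969), 232–241.

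[8] H. Halkin, *Necessary conditions for optimal control problems with infinite horizons*, Econometrica **42** (1974), 267–272.

[9] M. Hausner and J. G. Wendel, *Ordered vector spaces*, Proc. Amer. Math. Soc. **3** (1952), 977–982.

[10] R. G. Jeroslow and K. O. Kortanek, *On semi-infinite systems of linear inequalities*, Israel J. Math. **10** (1971), 252–259.

[11] T. C. Koopmans, *Analysis of production as an efficient combination of activities*, in Activity Analysis of Production and Allocation, Wiley, New York, 1951, pp. 33–97.

[12] E. Malinvaud, *Capital accumulation and efficient allocation of resources*, Econometrica **21** (1953), 233–268.

[13] E. Malinvaud, *Efficient capital accumulation: a corrigendum*, Econometrica **30** (1962), 570–573.

[14] D. McFadden, *An example of the non-existence of Malinvaud prices in a tight economy*, J. Math. Econom. **2** (1975), 17–19.

[15] H. Mirkil, *New characterizations of polyhedral cones*, Canad. J. Math. **9** (1957), 1–4.

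[16] S. M. Robinson, *Some continuity properties of polyhedral multifunctions*, Math. Programming Stud. **14** (1981), 206–214.

[17] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[18] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[19] H. E. Romeijn and R. L. Smith, *Shadow prices in infinite-dimensional linear programming*, Math. Oper. Res. **23** (1998), 239–256.

[20] M. L. Weitzman, *Duality theory for infinite horizon convex models*, Management Sci. **19** (1973), 783–789.
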